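# On the Finite Stabilization of Majorization Minimization Algorithms without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization minimization (MM) algorithms for sparse estimation are known to converge, but convergence alone allows a variable to enter and leave the model forever. Existing theory excludes this by assuming that the limit is nondegenerate. We remove that assumption. For piecewise analytic losses and penalties, either a convergent MM sequence stays at distance at least $c/k$ from its limit, or it has an exact geometric rate and its sign pattern is eventually constant. The second case always occurs for least squares with the $\ell_1$, MCP or SCAD penalty. For the thresholding scheme on these problems, the number of sign changes is bounded independently of the response, the tuning parameter and the initial point. The dichotomy extends to the concave-convex procedure (CCCP).

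## 1 Introduction

Kang, Zhang and Li (2015) used the Kurdyka-Łojasiewicz (KL) inequality to prove that MM iterates for penalized estimation converge to a critical point. These algorithms are run in order to select variables, and the support of a vector is not continuous. It is therefore natural to ask whether the selected model converges too.

The standard answer assumes *nondegeneracy*: at each zero coordinate of the limit, the derivative of the loss is strictly smaller in modulus than the slope of the penalty at zero. Like the isolation assumption that Kang et al. set out to avoid, this is a hypothesis on an unknown limit. It fails wherever a variable enters or leaves a Lasso path, and the usual bounds on the identification time blow up near such points.

This paper makes the following contributions.

- We prove a dichotomy for piecewise analytic problems (Theorems 8 and 12). Either the error is at least $c/k$, or every analytic function has eventually constant sign along the iterates. Neither nondegeneracy nor isolation of the limit is assumed.
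- We deduce that the support stabilizes for all data and all initial points in least squares with $\ell_1$, MCP or SCAD, and in $\ell_1$-penalized logistic regression (Corollary 9).
- We bound the total number of sign changes of the thresholding scheme for least squares by a constant that does not depend on the distance to degeneracy (Theorem 10). To our knowledge, this and the preceding statement are new even for iterative soft thresholding.
- For least squares with the LOG penalty, we determine the sharp KL exponent at local minimizers. It is $2/3$ in every dimension (Theorem 11).

### 1.1 Related Work and Organization

Identification under nondegeneracy was developed by Burke and Moré (1988) and Hare and Lewis (2004). It underlies the local rates of Tao et al. (2016) and Liang et al. (2017), and the identification times of Nutini et al. (2019). The closest results without nondegeneracy are those of Hale et al. (2008) and Fadili et al. (2018). They confine the late supports between the support of the limit and an extended support, which leaves room for oscillation between the two. Wang et al. (2019) obtain stabilization for $\ell_q$ penalties, whose slope at zero is infinite.

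Linear convergence for piecewise quadratic problems is known (Luo and Tseng, 1992; Li and Pong, 2018). Section 7 shows that linear convergence does not by itself imply stabilization. For piecewise affine differential equations, Çamlıbel et al. (2006) and Shen (2014) control switching on bounded time intervals. Our horizon is infinite.

Several ideas in the proofs come from elsewhere. We extract exponential terms one at a time, as Foias and Saut (1987) did for the Navier-Stokes equations. The Lyapunov function in the Main Lemma is modeled on the monotonicity formula of Weiss (1999). The ratio of energy to radius in Appendix A.5 resembles the control functions of Kurdyka et al. (2000). Theorem 11 adapts a higher-derivative argument used for $\ell_q$ penalties (Hu et al., 2021).

Sections 2–4 fix the notation, the problem and the algorithms. Section 5 states the main results, and Section 6 treats CCCP. Section 7 gives examples and Section 8 concludes. The main proofs are in the appendix.

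## 2 Preliminaries

Norms are Euclidean, $\Pi_E$ is the orthogonal projection onto a subspace $E$, and signs take values in $\{-1,0,1\}$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A function on $\mathbb R^p$ is *piecewise analytic* if it is $C^1$ and, on each closed chamber of some finite arrangement of affine hyperplanes, agrees with a function that is real analytic near that chamber. It is *piecewise quadratic* if the pieces are polynomials of degree at most two. If it is also positively homogeneous of degree two, it is a *piecewise quadratic form*.

The *rate* of a sequence $z_k$ is $\limsup\|z_k\|^{1/k}$. The sequence is *exponentially small* if its rate is below one, and *flat* if its rate is zero.

**Definition 2.** A sequence $w^k\to w^*$ is *regular* if, for every function $G$ real analytic near $w^*$, either $G(w^k)=0$ for all large $k$, or
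$$G(w^k)\sim A\,k^q\rho^k\quad\text{for some }A\ne0,\ q\in\{0,1,2,\dots\},\ 0<\rho\le1 .$$

Taking $G(w)=w_i$ shows that a regular sequence has an eventually constant sign pattern.

For a polyhedron $D$, let $T_D$ and $N_D$ be its tangent and normal cones, and put $\Gamma_D=\{(w,s):w\in D,\ s\in N_D(w)\}$.

**Lemma 3** (Reduction lemma; Dontchev and Rockafellar, 2014, Lemma 2E.4). *If $(\bar w,\bar s)\in\Gamma_D$, then $\Gamma_D-(\bar w,\bar s)$ coincides near the origin with $\Gamma_K$, where $K=T_D(\bar w)\cap\bar s^\perp$.*

### 2.1 Kurdyka-Łojasiewicz properties

A function $F$ has *KL exponent* $\theta$ at $w^*$ if $\operatorname{dist}(0,\partial F(w))\ge c(F(w)-F(w^*))^\theta$ whenever $w$ is near $w^*$ and $F(w)-F(w^*)$ is small and positive. Here $\partial$ is the limiting subdifferential.

**Lemma 4.** *For a quadratic polynomial $Q$ on an affine space, there is a number $t$ such that $\min\{1,|Q-t|\}\le C\|\nabla Q\|^2$. If $Q$ is a quadratic form, then $|Q|\le C\|\nabla Q\|^2$.*

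Indeed, if $Q$ has no critical point, then $\|\nabla Q\|$ is bounded away from zero. Otherwise $Q=t+\frac12\langle\nabla Q,H^+\nabla Q\rangle$, where $H^+$ is the pseudoinverse of the Hessian.

## 3 Problem and Assumptions

We consider
$$\min_{w\in\mathbb R^p}F(w)=f(w)+r(w),\qquad r(w)=\sum_{i=1}^p\zeta(|w_i|).$$

**Assumption 5.** The function $\zeta:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\lambda=\zeta'(0)\in(0,\infty)$. The loss $f$ and the convex function $\psi=\lambda\|\cdot\|_1-r$ are piecewise analytic.

Thus $\partial F=\nabla f-\nabla\psi+\lambda\partial\|\cdot\|_1$. The least squares, Huber and squared hinge losses are piecewise quadratic, and the logistic loss is analytic. The usual penalties are listed below. We write $L_\zeta$ for the Lipschitz constant of $\zeta'$.

| Penalty | $\zeta'(t)$ | $\psi$ |
|---|---|---|
| $\ell_1$ | $\lambda$ | zero |
| MCP | $(\lambda-t/\kappa)_+$ | piecewise quadratic |
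| SCAD | $\min\{\lambda,(\kappa\lambda-t)_+/(\kappa-1)\}$ | piecewise quadratic |
| LOG | $\lambda/(1+\alpha t)$ | piecewise analytic |

## 4 Majorization Minimization Algorithms

We majorize the loss by
$$Q_f(w|w')=f(w)+h(w)-h(w')-\langle\nabla h(w'),w-w'\rangle .$$
The choice $h=\frac\mu2\|\cdot\|^2$ gives the proximal surrogate. The choice $h=\frac\mu2\|\cdot\|^2-f$, with $\mu$ larger than the Lipschitz constant $L_f$ of $\nabla f$, gives the quadratic surrogate. The two schemes of Kang et al. are
$$w^{k+1}\in\operatorname*{argmin}_w\ Q_f(w|w^k)+r(w),\tag{a}$$
$$w^{k+1}\in\operatorname*{argmin}_w\ Q_f(w|w^k)+\sum_i\zeta'(|w_i^k|)\,|w_i|.\tag{b}$$

**Assumption 6.** The function $h$ is piecewise analytic and $\gamma$-strongly convex. In scheme (a), $f+h-\psi$ is convex. In scheme (b), $f+h$ is convex.

For the quadratic surrogate, the convexity condition is automatic in (b), and it holds in (a) when $\mu\ge L_\zeta$. As in Kang et al., majorization and the optimality condition give
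$$F(w^k)-F(w^{k+1})\ge\tfrac\gamma2\|w^{k+1}-w^k\|^2,\qquad \operatorname{dist}(0,\partial F(w^{k+1}))\le C\|w^{k+1}-w^k\|.\tag{1}$$
Here $C$ is the sum of the Lipschitz constants of $\nabla h$ and $\zeta'$ on a region containing the iterates. Since $F$ is continuous and subanalytic, their KL argument shows that every bounded sequence of iterates converges.

## 5 Convergence Analysis

At a degenerate limit, the linearized iteration is only piecewise linear. We call $(U,V,K)$ a *conic system* if $K$ is a polyhedral convex cone, $U$ and $V$ are convex piecewise quadratic forms, and $V$ is strongly convex. The next lemma says that such a system responds to polynomial forcing as a linear system with nonnegative spectrum would.

**Lemma 7 (Main Lemma).** *Let $(U,V,K)$ be a conic system. Suppose that $(\xi_k,\nu_k)\in\Gamma_K$, that $\xi_k$ has rate at most one, and that*
$$\nabla U(\xi_{k+1})+\nu_{k+1}=\nabla V(\xi_k)+\pi(k)+e_k\tag{2}$$
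*for large $k$, where $\pi$ is a polynomial and $e_k$ is exponentially small. Then $(\xi_k,\nu_k)$ is a polynomial in $k$ plus an exponentially small sequence.*

Repeated use of the lemma expands the iterates to every exponential order. An algebraic argument then shows that nothing remains beyond all orders.

**Theorem 8 (Stabilization).** *Suppose Assumptions 5 and 6 hold, and let $w^k\to w^*$ be generated by (a) or (b). Exactly one of the following holds.*

1. *The sequence is regular. In particular, $\operatorname{sgn}w^k$ is eventually constant. Moreover, either $w^k=w^*$ eventually, or $\rho^{-k}(w^k-w^*)$ has a nonzero limit for some $\rho\in(0,1)$.*
2. *There is $c>0$ such that $\|w^k-w^*\|\ge c/k$ for all large $k$.*

**Corollary 9.** *Under Assumptions 5 and 6, the iterates converge and case 1 holds in each of these situations.*

1. *The functions $f,h,\psi$ are piecewise quadratic and $F$ is bounded below.*
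2. *The loss is logistic and the penalty is $\ell_1$.*
3. *The iterates converge to a point at which $F$ has a KL exponent $\theta<2/3$.*
4. *The functions $f,\zeta$ are analytic, $w^k\to w^*$, and the principal submatrices of $\nabla^2f(w^*)+\operatorname{diag}(\zeta''(|w_i^*|))$ indexed by sets between $\operatorname{supp}w^*$ and $\{i:|\partial_if(w^*)|=\zeta'(|w_i^*|)\}$ are nonsingular.*

Part 3 also improves the polynomial rates of Kang et al. for $1/2<\theta<2/3$ to geometric ones. Part 4 applies to LOG-penalized logistic regression.

The next result is global, and it is informative for nondegenerate problems as well.

**Theorem 10 (Uniform bound).** *Let $f(w)=\frac1{2n}\|Xw-y\|^2$ and let the penalty be $\ell_1$, MCP or SCAD. Run scheme (a) with the quadratic surrogate and $\mu>\max\{L_f,L_\zeta\}$. There is a finite $N=N(X,\mu,\kappa)$ such that*
$$\#\{k\ge0:\operatorname{sgn}w^{k+1}\ne\operatorname{sgn}w^k\}\le N$$
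*for all $y\in\mathbb R^n$, all $\lambda>0$ and all $w^0\in\mathbb R^p$.*

No condition is placed on $X$. In particular, $p>n$ and repeated columns are allowed.

For the LOG penalty, case 2 can occur. At local minimizers we determine its speed.

**Theorem 11 (LOG penalty).** *Suppose Assumptions 5 and 6 hold, $f$ is quadratic, and $\zeta$ is analytic on $[0,\infty)$ with $\zeta^{(4)}<0$, as LOG is. Then every local minimizer $w^*$ is an isolated critical point with KL exponent $2/3$. An MM sequence converging to $w^*$ is either regular or satisfies $c/k\le\|w^k-w^*\|\le C/k$ for all large $k$. The exponent cannot be lowered in general.*

## 6 Extension to Concave-Convex Procedure

Let $\phi$ be a proper polyhedral convex function, which may encode linear constraints. CCCP minimizes $u+\phi-v$ by
$$w^{k+1}\in\operatorname*{argmin}_w\ u(w)+\phi(w)-\langle\nabla v(w^k),w\rangle.\tag{3}$$

**Theorem 12.** *Let $u$ and $v$ be convex and piecewise analytic, with $v$ strongly convex. Then the dichotomy of Theorem 8 holds for every convergent sequence generated by (3).*

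In case 1, the active constraints and the active affine pieces of $\phi$ are eventually constant. This covers the jumps of a fused Lasso iterate and the face containing a projected gradient iterate. We prove Theorem 12 first and deduce Theorem 8 from it.

## 7 Examples

All examples use the quadratic model of the loss and $\lambda=1$.

**The final support may exceed that of the limit.** Take $f=\frac12(w-1)^2$, the $\ell_1$ penalty, $\mu>1$ and $w^0>0$. Then $w^k=(1-1/\mu)^kw^0$ is positive and tends to zero. So one cannot ask for the support of the limit without nondegeneracy.

**Case 2 occurs.** Replace the penalty by $\log(1+|w|)$. The global minimizer is $0$, and $F(w)-F(0)\sim w^3/3$ as $w\downarrow0$. Hence no KL exponent below $2/3$ is valid. Scheme (b) reads $w\mapsto w-w^2/(\mu(1+w))$, so $w^k\sim\mu/k$.

**Majorization is needed.** Take the $\ell_1$ penalty, $\mu=1$, $w^*=(1,0)$, and
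$$f(w)=\tfrac12(w-w^*)^\top(I-B)(w-w^*)-w_1-w_2,\qquad B=\begin{pmatrix}-1/2&1/4\\1/4&0\end{pmatrix}.$$
This is a strongly convex Lasso problem with $L_f/2<\mu<L_f$. For small $z>0$, the error moves as $(z,0)\mapsto(-z/2,z/4)\mapsto(5z/16,0)$. The iterates converge linearly while the support alternates forever.

**Analyticity is needed.** Choose a compactly supported $\chi\in C^\infty(\mathbb R)$ that equals $e^{-j^2}$ near $2^{-2j}$ and $-e^{-j^2}$ near $2^{-2j-1}$, for all $j\ge0$. A sum of rescaled bump functions will do. Choose a compactly supported smooth $\beta$ with $\beta(t)=t$ on $[-1,1]$. For small $\varepsilon>0$,
$$f(w)=\tfrac12(w_1-2)^2+\tfrac12(w_2-1)^2-\varepsilon\beta(w_2)\chi(w_1-1)$$
is strongly convex with $L_f<2$. Take the $\ell_1$ penalty, $\mu=2$ and $w^0=(2,0)$. Then
$$w_1^k=1+2^{-k},\qquad w_2^{2j}=0,\qquad w_2^{2j+1}=\varepsilon e^{-j^2}/2.$$
Thus smoothness, majorization and KL exponent $1/2$ together do not imply stabilization.

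## 8 Conclusions

For piecewise analytic problems, MM settles on one model whenever it converges faster than $1/k$, whether or not the limit is degenerate. For piecewise quadratic problems that are bounded below, it always does.

Two questions remain open. We have not proved stabilization in case 2, where non-oscillation is a discrete relative of the finiteness conjecture for analytic gradient flows (see Kurdyka et al., 2000). We also do not know whether the constant in Theorem 10, which we have not estimated, can be bounded in terms of $p$ alone.

## Appendix A Proofs

### A.1 Three estimates

Fix a conic system and put $\Phi=U-V$ and $\Phi_b=\Phi-\langle b,\cdot\rangle$. For $(\xi,\nu)\in\Gamma_K$, write $g=\nabla\Phi(\xi)+\nu$.

*Error bound.* Let $E$ be the span of the smallest face of $K$ containing $\xi$, so that $\nu\perp E$. Let $U_E,V_E$ be the compressions to $E$ of the Hessians on a chamber containing $\xi$. There are finitely many such triples, $V_E\succ0$, and
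$$\Pi_E(\nabla U(\xi)+\nu)=U_E\xi,\qquad \Pi_E\nabla V(\xi)=V_E\xi.\tag{4}$$
By Lemma 4, for each $b$ there is a finite set $\mathcal C$ such that
$$|\Phi(\xi)|\le C\|g\|^2,\qquad \min\{1,\operatorname{dist}(\Phi_b(\xi),\mathcal C)\}\le C\|g-b\|^2.\tag{5}$$

*Descent.* Suppose $\xi\in K$, $(\xi^+,\nu^+)\in\Gamma_K$ and $\nabla U(\xi^+)+\nu^+=\nabla V(\xi)+b+\delta$. Put $\Delta=\xi^+-\xi$. Convexity of $U$ and strong convexity of $V$ give $\Phi_b(\xi^+)-\Phi_b(\xi)\le\langle\delta,\Delta\rangle-c\|\Delta\|^2$. Also $\|g^+-b\|\le C\|\Delta\|+\|\delta\|$. Hence
$$\Phi_b(\xi^+)+c\|\Delta\|^2+c\|g^+-b\|^2\le\Phi_b(\xi)+C\|\delta\|^2.\tag{6}$$
The constants depend only on the convexity modulus of $V$ and the Lipschitz constant of $\nabla V$.

*A scalar inequality.* Suppose a real sequence $A_k$ has rate at most one and satisfies
$$A_{k+1}+c|A_{k+1}|+c\|\Delta_k\|^2\le A_k+C\|\delta_k\|^2\qquad(k\ge k_0),$$
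with $0<c<1$. Then $(1\pm c)A_{k+1}\le A_k+C\|\delta_k\|^2$. Iterating the plus version from $k_0$ bounds $A_k$ above. Iterating the minus version to infinity bounds it below, since $(1-c)^jA_{k+j}\to0$. With $\theta=1/(1+c)$ we obtain
$$|A_k|+\|\Delta_k\|^2\le C\theta^k+C\sum_{j\ge k_0}\theta^{|k-j|}\|\delta_j\|^2.\tag{7}$$

### A.2 The proof of Lemma 7

Let $\deg\pi\le q$. Apply (5)–(7) with $b=0$ and $\delta_k=\pi(k)+e_k$. This gives
$$|\Phi(\xi_k)|+\|\xi_{k+1}-\xi_k\|^2=O(k^{2q}).\tag{8}$$
So $\xi_k=O(k^{q+1})$. After increasing $q$ by one, we may assume that $\deg\pi\le q$ and $\xi_k=o(k^{q+1})$. We prove the lemma under these two hypotheses by induction on $q$.

Put $m_k=k(k+1)\cdots(k+q-1)$, with $m_k=1$ if $q=0$. Put $\tau_k=q/(k+q)$, $\eta_k=\xi_k/m_k$, $\tilde\nu_k=\nu_k/m_k$ and $\Delta_k=\eta_{k+1}-\eta_k$. Dividing (2) by $m_{k+1}$ gives
$$\nabla U(\eta_{k+1})+\tilde\nu_{k+1}=(1-\tau_k)\nabla V(\eta_k)+b+\tau_kb'+O(k^{-2}),\tag{9}$$
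where $b$ is the coefficient of $k^q$ in $\pi$ and $b'$ is a fixed vector. Write the right side as $\nabla V(\eta_k)+b+\delta_k$. Then $\|\delta_k\|\le C(1+\|\eta_k\|)/k\to0$.

*Step 1: the energy converges.* Let $A_k=\Phi_b(\eta_k)$. By (5) and (6),
$$A_{k+1}+c\min\{1,\operatorname{dist}(A_{k+1},\mathcal C)\}+c\|\Delta_k\|^2\le A_k+C\|\delta_k\|^2 .$$
For $t\notin\mathcal C$, this excludes $A_k\le t<A_{k+1}$ when $k$ is large. So $A_k$ has a limit $A_*\in[-\infty,\infty]$.

If $A_*\notin\mathcal C$, the inequality gives $A_k\le-ck$ eventually. This is impossible, because $\Phi(\eta_k)=O(1)$ by (8) and $\eta_k=o(k)$. Thus $A_*\in\mathcal C$, $\Delta_k\to0$, and (7) applies to $A_k-A_*$.

If $q=0$, then $\delta_k=e_k$, so $\Delta_k$ is exponentially small. Together with (2), this proves the lemma in that case.

Now let $q\ge1$. Using $\|\eta_j\|\le\|\eta_k\|+C|j-k|$ and $k/j\le1+|j-k|$ in (7), we get
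$$|A_k-A_*|\le C(1+\|\eta_k\|^2)/k^2.\tag{10}$$

*Step 2: a Lyapunov function.* Define
$$W_k=(A_k-A_*)/\tau_k+V(\eta_k)-\langle b',\eta_k\rangle+C_0 .$$
If $C_0$ is large, (10) gives $W_k\ge c(1+\|\eta_k\|^2)$ for large $k$. Apply (6) to (9), with $(1-\tau_k)V$ in place of $V$ and $b+\tau_kb'$ in place of $b$, and divide by $\tau_k$. Since $1/\tau_{k+1}-1/\tau_k=1/q$, we find
$$W_{k+1}\le W_k-ck\|\Delta_k\|^2+\frac{A_{k+1}-A_*}{q}+Ck^{-3}\le(1+Ck^{-2})W_k-ck\|\Delta_k\|^2 .$$
Therefore $\eta_k$ is bounded and $\sum_kk\|\Delta_k\|^2<\infty$.

*Step 3: $\eta_k$ converges.* By (4) and (9), the triple attached to $\eta_{k+1}$ satisfies
$$(U_E-V_E+\tau_kV_E)\eta_{k+1}=\Pi_E(b+\tau_kb')+O(\|\Delta_k\|+k^{-2}).$$
Simultaneous diagonalization of $U_E$ and $V_E$ shows that, for large $k$, the matrix on the left has an inverse of norm $O(k)$.

Each of the finitely many rational functions $(U_E-V_E+\tau V_E)^{-1}\Pi_E(b+\tau b')$ either converges or tends to infinity as $\tau\downarrow0$. Let $\mathcal A$ consist of $0$ and the finite limits. Since $\eta_k$ is bounded,
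$$\operatorname{dist}(\eta_{k+1},\mathcal A)\le Ck\|\Delta_k\|+o(1).$$
By Step 2, for each $\varepsilon>0$ the steps ending at distance at least $\varepsilon$ from $\mathcal A$ have finite total length.

Suppose $\eta_k$ had two cluster points. Then some coordinate of $\eta_k$ would cross, infinitely often, a closed interval containing the corresponding coordinate of no point of $\mathcal A$. As $\Delta_k\to0$, the steps ending in that interval would have infinite total length. This is a contradiction, so $\eta_k\to a$ for some $a$.

*Step 4: removing the leading term.* By (9), $\tilde\nu_k\to\bar\nu$, where $(a,\bar\nu)\in\Gamma_K$ and $\nabla U(a)+\bar\nu=\nabla V(a)+b$. For small $z$ we have $\nabla U(a+z)=\nabla U(a)+\nabla U'(z)$ with a convex piecewise quadratic form $U'$. The same holds for $V$ with a strongly convex $V'$. Put $K'=T_K(a)\cap\bar\nu^\perp$.

By Lemma 3 and homogeneity, $(\xi_k-m_ka,\ \nu_k-m_k\bar\nu)$ eventually satisfies (2) for the system $(U',V',K')$, with the polynomial
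$$\pi(k)+m_k\nabla V(a)-m_{k+1}(\nabla U(a)+\bar\nu).$$
This polynomial has degree at most $q-1$, and $\xi_k-m_ka=o(k^q)$. The induction hypothesis completes the proof. ∎

### A.3 The proof of Theorem 12

All assertions below concern large $k$.

*Step 1: localization.* The vectors $s^{k+1}=\nabla v(w^k)-\nabla u(w^{k+1})\in\partial\phi(w^{k+1})$ converge to some $s^*\in D=\partial\phi(w^*)$. For small $z$, $\phi(w^*+z)-\phi(w^*)$ is the support function of $D$. Hence $s\in\partial\phi(w^*+z)$ means $z\in N_D(s)$. By Lemma 3 and polarity, near $(0,s^*)$ this is equivalent to $(z,s-s^*)\in\Gamma_K$, where $K=N_D(s^*)$.

After translating and subtracting linear functions, we may therefore assume that $\nabla u(0)=\nabla v(0)=0$ and
$$x_k=(w^k,s^k)\in\Gamma_K,\qquad x_k\to0,\qquad\nabla u(w^{k+1})+s^{k+1}=\nabla v(w^k).\tag{11}$$

Choose finitely many linear forms on $\mathbb R^{2p}$ such that $\Gamma_K$ is a union of *cells*, that is, of sets on which every form has a prescribed sign. Include the forms in $w$ that separate the pieces of $u$ and $v$ near $0$.

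Let $\sigma\subset\Gamma_K$ be a cell and $\bar x=(\bar w,\bar s)\in\sigma$. The cone of directions from $\bar x$ into $\Gamma_K$ depends only on $\sigma$. By Lemma 3 it equals $\Gamma_{K_\sigma}$, where $K_\sigma=T_K(\bar w)\cap\bar s^\perp$.

The second-order part of $u$ at a small $\bar w$ is a convex piecewise quadratic form, on a fan that depends only on $\sigma$. Let $U_\sigma$ be its limit as $\bar x\to0$ in $\sigma$. Its Hessians are the Hessians at $0$ of the adjacent analytic pieces. Define $V_\sigma$ in the same way. Then $(U_\sigma,V_\sigma,K_\sigma)$ is a conic system.

Now let $\bar x$ be any small vector, with cell $\sigma$. Let $x=(w,s)\in\Gamma_K$ be small and suppose that each form that is nonzero at $\bar x$ has the same sign at $x$. The segment $(\bar x,x]$ then lies in one cell. So $\sigma\subset\Gamma_K$, and Taylor's formula on a closed chamber gives
$$x-\bar x\in\Gamma_{K_\sigma},\qquad\nabla u(w)=\nabla u(\bar w)+\nabla U_\sigma(w-\bar w)+O\big((\|w\|+\|\bar w\|)\|w-\bar w\|\big).\tag{12}$$
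The same expansion holds for $v$.

*Step 2: the gap.* We may assume that $w^k$ is not eventually zero. Taking $\bar x=0$ in (12) turns (11) into a conic iteration with $b=0$ and $\|\delta_k\|\le C(\|w^k\|^2+\|w^{k+1}\|^2)$. Thus (7) applies. Choose $\vartheta<1$ with $\vartheta^4>\theta$, and put
$$R_k=\max_{j\ge k_0}\vartheta^{|k-j|}\|w^j\|.$$
Then $R_k\ge c\vartheta^k$ and $R_j\le\vartheta^{-|k-j|}R_k$. So (7) gives $\|w^{k+1}-w^k\|\le CR_k^2$.

Let $j(k)$ attain the maximum. If $j(k)\not\to\infty$, the nondecreasing sequence $\vartheta^{-k}R_k$ is bounded, and $w^k$ is exponentially small.

Suppose instead that $j=j(k)\to\infty$. We have $R_j=\|w^j\|>0$. If $j\ne k$, the neighbor $j'$ of $j$ in the direction of $k$ satisfies $\|w^{j'}\|\le\vartheta\|w^j\|$. This contradicts $\|w^{j'}-w^j\|\le C\|w^j\|^2$. Hence $R_k=\|w^k\|>0$ and
$$\|w^{k+1}-w^k\|\le C\|w^k\|^2.\tag{13}$$
Consequently $1/\|w^k\|$ grows at most linearly, which is case 2.

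From now on $w^k$, and hence $x_k$, is exponentially small.

*Step 3: expansion to all orders.* An *exponential polynomial* is a finite sum $\sum_j\pi_j(k)\rho_j^k$ with polynomials $\pi_j$ and bases $\rho_j\in(0,1)$. Let $\mathcal S$ be the multiplicative semigroup generated by the roots in $(0,1)$ of $\det(\rho U_E-V_E)$, over all triples (4) of all the systems $(U_\sigma,V_\sigma,K_\sigma)$. There are finitely many roots, so $\mathcal S$ can accumulate only at zero.

Suppose $Z(k)=(Z^w(k),Z^s(k))$ is an exponential polynomial with bases in $\mathcal S$. Suppose also that $x_k-Z(k)$ has rate $\rho\in(0,1)$, smaller than all these bases. We start from $Z=0$ and stop if the remainder is flat.

Along $Z(k)$, each of our linear forms either vanishes identically, or has an eventual sign and dominates the remainder. So $Z(k)$ lies in a fixed cell $\sigma$, and (12) applies to $x_k$ and $Z(k)$.

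The defect
$$\nabla v(Z^w(k))-\nabla u(Z^w(k+1))-Z^s(k+1)$$
has rate at most $\rho$, by (11). It involves one fixed analytic piece of each of $u$ and $v$. By Taylor's formula, it is an exponential polynomial with bases in $\mathcal S$, up to an error of arbitrarily small rate. It therefore equals $\pi(k)\rho^k$ plus a sequence of smaller rate, and $\pi=0$ unless $\rho\in\mathcal S$.

By (11) and (12), the sequences
$$\xi_k=\rho^{-k}(w^k-Z^w(k)),\qquad\nu_k=\rho^{1-k}(s^k-Z^s(k))$$
satisfy (2) for $(\rho U_\sigma,V_\sigma,K_\sigma)$. Lemma 7 provides a nonzero term with base $\rho$ whose addition to $Z$ strictly lowers the rate of the remainder.

The new base belongs to $\mathcal S$. Indeed, if $\pi=0$, the leading coefficient $(a,\bar\nu)\in\Gamma_{K_\sigma}$ of the polynomial from Lemma 7 satisfies $\rho\nabla U_\sigma(a)+\bar\nu=\nabla V_\sigma(a)$. This forces $a\ne0$, and (4) gives $\det(\rho U_E-V_E)=0$.

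Repeating the construction, we approximate $x_k$ by exponential polynomials with errors of arbitrarily small rate. By Taylor's formula, for every $G$ analytic near $0$,
$$G(x_k)\text{ is flat, or }G(x_k)\sim Ak^q\rho^k\text{ with }A\neq0.\tag{14}$$

*Step 4: flat quantities vanish.* Let $L$ be the common kernel of those of our forms that are flat along $x_k$. Put $\bar x_k=(\bar w^k,\bar s^k)=\Pi_Lx_k$. Then $x_k-\bar x_k$ is flat. By (14), $\bar x_k$ lies in a fixed cell $\sigma$ that is open in $L$, and (12) applies.

Let $M=\operatorname{span}K_\sigma$, and let $L^w$ be the projection of $L$ onto the $w$ coordinates. Since $K$ is a cone, every $(\bar w,\bar s)\in\sigma$ satisfies $\pm\bar w\in K_\sigma$ and $\bar s\perp M$. It follows that
$$L^w\subset K_\sigma,\qquad w^k\in K_\sigma,\qquad s^k\in K_\sigma^\circ,\qquad\Pi_Ms^k\text{ is flat},\tag{15}$$
where $K_\sigma^\circ$ is the polar cone.

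Let $u_0,v_0$ be the analytic pieces on a closed chamber containing all the $\bar w^k$. Since $\nabla^2v_0(0)\succ0$, the map
$$\mathcal R=(\Pi_M\nabla v_0|_M)^{-1}\circ(\Pi_M\nabla u_0|_M)$$
is analytic near $0$ in $M$ and fixes $0$. Extend it from a small ball to a $\Lambda$-Lipschitz map of $M$.

By (11) and (15), $\epsilon_k=\|w^k-\mathcal R(w^{k+1})\|$ is flat. Hence $y^k=\lim_{j\to\infty}\mathcal R^j(w^{k+j})$ exists, and
$$y^k=\mathcal R(y^{k+1}),\qquad\|y^k-w^k\|\le\sum_{j\ge0}\Lambda^j\epsilon_{k+j}.$$
The last sum is flat.

The analytic germs on $(M,0)$ that are flat along $y^k$ form an ideal $I$. It is stable under composition with $\mathcal R$. The ring of analytic germs is Noetherian, so $I$ has a finite vector $\mathbf G$ of generators. Then $\|\mathbf G\circ\mathcal R\|\le C\|\mathbf G\|$ near $0$, and
$$\|\mathbf G(y^k)\|\le C^j\|\mathbf G(y^{k+j})\|\to0\qquad(j\to\infty).$$
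Thus every member of $I$ vanishes at $y^k$ for all large $k$.

In particular $y^k\in L^w$. By (14), $y^k$ lies in the chosen chamber, so $\Pi_M\nabla u(y^{k+1})=\Pi_M\nabla v(y^k)$. Put $z_k=w^k-y^k$. By (15), $z_k\in K_\sigma$ and $\langle s^{k+1},z_k\rangle\le0$. Therefore
$$c\|z_k\|^2\le\langle\nabla v(w^k)-\nabla v(y^k),z_k\rangle\le\langle\nabla u(w^{k+1})-\nabla u(y^{k+1}),z_k\rangle\le C\|z_{k+1}\|\|z_k\|.$$
A flat sequence with $\|z_{k+1}\|\ge c\|z_k\|$ vanishes. So $w^k=y^k$ eventually, and every analytic function that is flat along $w^k$ is eventually zero along it. With (14), this proves regularity.

*Step 5: the leading term.* By regularity, $w^k$ eventually stays in one chamber and in the relative interior of one face of $K$, with span $E$. Unless $w^k$ is eventually zero, its first term $\pi(k)\rho^k$ takes values in $E$ and satisfies $\rho U_E\pi(k+1)=V_E\pi(k)$. The matrix $V_E^{-1}U_E$ is diagonalizable, so the polynomial $\pi$ is constant. This gives case 1. The two cases are clearly exclusive. ∎

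### A.4 The proof of Theorem 8 and Corollary 9

Put $\phi=\lambda\|\cdot\|_1$. Scheme (a) is (3) with $u=f+h-\psi$ and $v=h$.

For scheme (b), the convergent sequence $t^{k+1}=\nabla h(w^k)-\nabla(f+h)(w^{k+1})$ satisfies
$$t_i^{k+1}\in\zeta'(|w_i^k|)\,\partial|\cdot|(w_i^{k+1}).$$
If $w_i^k$ took both strict signs infinitely often, then $w_i^*=0$, and $t_i^k$ would accumulate at both $\lambda$ and $-\lambda$. So $w_i^kw_i^{k+1}\ge0$ eventually. Adding $\partial_i\psi(w^k)=(\lambda-\zeta'(|w_i^k|))\operatorname{sgn}w_i^k$ then gives $t^{k+1}+\nabla\psi(w^k)\in\partial\phi(w^{k+1})$. Thus a tail of the sequence satisfies (3) with $u=f+h$ and $v=h+\psi$. Theorem 8 follows from Theorem 12.

We turn to the four parts of the corollary.

1. Partition $\mathbb R^p$ into finitely many relatively open polyhedra on which $F$ is quadratic and $\operatorname{sgn}w$ is constant. On each, the tangential part of any subgradient is the gradient of the restriction. Lemma 4 and (1), whose constant is now global, give $F(w^{k+1})-F_\infty\le C(F(w^k)-F(w^{k+1}))$ eventually, where $F_\infty=\lim F(w^k)$. So the values converge geometrically, and by (1) the iterates do too.
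2. Here $F$ is coercive, and Li and Pong (2018) proved that it has KL exponent $1/2$. By (1), the convergence is geometric.
3. We may assume $\theta>1/2$. Under (1), the standard KL estimate is $\|w^k-w^*\|=O(k^{-(1-\theta)/(2\theta-1)})$ (Attouch and Bolte, 2009; Kang et al., 2015). This is $o(1/k)$, which excludes case 2.
4. In case 2, equations (4), (11), (12) and (13) give $(U_E-V_E)w^k=O(\|w^k\|^2)$ in the translated coordinates, for the triple attached to $w^k\neq0$. So some $U_E-V_E$ is singular. These matrices are the stated principal submatrices. ∎

### A.5 The proof of Theorem 10

Let $B=I-X^\top X/(n\mu)\succ0$, let $a_i$ be the columns of $B^{1/2}$, and put $x_k=B^{1/2}w^k$. Then
$$x_{k+1}=T(x_k),\qquad T(x)=\sum_iP_i(\langle a_i,x\rangle)a_i,$$
where $P_i$ is a translate of the scalar proximal map. Each $P_i$ is continuous, nondecreasing and piecewise affine, with at most six breakpoints. Its slopes lie in a finite set independent of $y$ and $\lambda$.

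To each breakpoint $t$ of $P_i$ attach the *wall* $\langle a_i,x\rangle-t$. The signs of the walls at $x_k$ form its *pattern*, which determines $\operatorname{sgn}w^{k+1}$.

We bound the number of pattern changes for all maps of this form with the given vectors and slope set. We use induction on the number of walls, the case of no walls being trivial. All constants depend only on the vectors, the slope set and the number of walls.

If one wall has constant sign on a time interval, we can remove it by continuing $P_i$ affinely on the unvisited side. By induction, that interval contains at most $C$ changes. Starting at time $1$, cut the orbit into consecutive minimal intervals on which no wall has constant sign. Group these intervals into *blocks* of $p$. Each block contains at most $C$ changes, and so does the part after the last block. It remains to bound the number of blocks.

*Step 1: every block changes the direction of the iterate.* Write
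$$T(x)=Mx+b+\sum_j\chi_j(\langle\ell_j,x\rangle-t_j)_+\ell_j,$$
where $M$ is symmetric and $M,\chi_j,\ell_j$ come from a finite list. The largest $M$-invariant subspace orthogonal to all $\ell_j$ decouples from the iteration and does not affect the patterns. We pass to its orthogonal complement. By the Cayley-Hamilton theorem,
$$\|x\|\le C\max_{j,\ 0\le l<p}|\langle\ell_j,M^lx\rangle|.\tag{16}$$
Move the origin to a minimizer of $\omega(x)=\|Mx+b-x\|+\sum_j|\langle\ell_j,x\rangle-t_j|$. Then $\omega(0)=\|b\|+\sum_j|t_j|\le\omega(x)$ for all $x$.

Let $\beta_k$ be the largest modulus of a wall at the times $k,\dots,k+p$. At these times $x_{l+1}=Mx_l+b+O(\beta_k)$. Applying (16) to $x_{k+1}-x_k$ gives $\omega(x_k)=O(\beta_k)$, and hence $\omega(0)=O(\beta_k)$. Applying (16) to $x_k$ now gives
$$\omega(0)+\|x_k\|\le C\beta_k .$$

If $\omega(0)>0$, rescale so that $\omega(0)=1$. If $\omega(0)=0$, the origin is a fixed point. In that case take any finite number of blocks, omit the last, and rescale so that $\|x_k\|\ge1$ on the others. In both cases $\omega(0)\le1$ and $1+\|x_k\|\le C\beta_k$ on the blocks under consideration.

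Put $\hat x=(x,1)/\|(x,1)\|$. Within a block, each wall takes both a nonnegative and a nonpositive value. If the points $\hat x$ of a block starting at time $k$ form a set of diameter $D$, then $\beta_k\le CD(1+\|x_k\|)$. Hence
$$D\ge\varepsilon_0>0\quad\text{for every block.}\tag{17}$$

*Step 2: few blocks meet each scale.* We have $T=\nabla\Theta$ with $\Theta$ convex. Put $\mathcal E=\frac12\|\cdot\|^2-\Theta$ and $g_k=\nabla\mathcal E(x_k)=x_k-x_{k+1}$. Convexity gives
$$\mathcal E(x_k)-\mathcal E(x_{k+1})\ge\tfrac12\|g_k\|^2.$$
Assign to each pattern a closed chamber containing it. On chamber $j$, write $g=\nabla\mathcal E(x)=H_jx+b_j$. Here $H_j\preceq I$ comes from a finite list and $\|b_j\|\le C$. Decompose $g=-d_j+g'$, where $d_j\in\ker H_j$ is constant and $g'\in\operatorname{ran}H_j$. For some number $c_j$,
$$\mathcal E=c_j-\langle d_j,x\rangle+\tfrac12\langle g',H_j^+g'\rangle .\tag{18}$$

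Fix $r\ge1$. Consider the steps starting in chamber $j$ with $\|x_k\|\le r$ and $s<\|g_k\|\le2s$. By (18) and descent, there are at most $C(1+r\|d_j\|/s^2)$ of them. Summing over dyadic $s\in[\|d_j\|/2,Cr]$ gives the first bound below, and summing over dyadic radii gives the second:
$$\sum_{\|x_k\|\le r}\|g_k\|\le Cr,\qquad\sum_{\|x_k\|\ge r}\frac{\|g_k\|}{\|x_k\|^2}\le\frac Cr.\tag{19}$$

Let $\Theta_0(x)=\lim_{t\to\infty}\Theta(tx)/t^2$. This is a convex piecewise quadratic form with $\|T-\nabla\Theta_0\|\le C$. If $z=\nabla\Theta_0(x)$, then $\Theta_0(x)\le C\|z\|^2$ by Lemma 4. Convexity gives
$$\Theta_0(tz)\ge t\|z\|^2-\Theta_0(x)\ge(t-C)\|z\|^2.$$
Taking $t=2C$ yields $\|\nabla\Theta_0(z)\|\ge c\|z\|$. Thus, for $k\ge1$,
$$c(1+\|x_k\|)\le1+\|x_{k+1}\|\le C(1+\|x_k\|).\tag{20}$$

Suppose a block contains a point $x$ with $r\le1+\|x\|\le2r$. By (17), it contains another point at distance at least $cr$ from $x$. Follow the block from $x$, forwards or backwards, until it first reaches that distance. By (20), this path stays in a ball of radius $Cr$ about the origin. So (19) shows that at most $C$ blocks meet any one such shell.

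Call a maximal interval of constant pattern within a block a *stay*. Each block has at most $C$ stays, so
$$\sum_{\text{stays}}\ \max_{k\in\text{stay}}\frac1{1+\|x_k\|}\le C.\tag{21}$$

Fix a small $\eta>0$, to be chosen in terms of the constants only. Discard the boundedly many blocks that meet $\{\|x\|\le1/\eta\}$. The others form boundedly many runs of consecutive blocks. We work on one run.

*Step 3: few blocks turn quickly.* Put $e_k=x_k/\|x_k\|$. Convexity, (20) and the bound $\|e_{k+1}-e_k\|\le2\|g_k\|/\|x_k\|$ give
$$\Theta_0(e_{k+1})-\Theta_0(e_k)\ge\frac{\langle x_{k+1}+O(1),e_{k+1}-e_k\rangle}{\|x_k\|}\ge c\|e_{k+1}-e_k\|^2-\frac{C\|g_k\|}{\|x_k\|^2}.$$
By (19), at most $C/\eta^2$ steps of the run have $\|e_{k+1}-e_k\|>\eta$. Consider a block without such a step. By (17), if $\eta$ is small, it contains a stay on which $e_k$ has diameter at least $\varepsilon_1$. Here $\varepsilon_1>0$ is independent of $\eta$. We call it a *turning stay*.

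*Step 4: an almost monotone ratio.* Fix a chamber $j$ with $d=\|d_j\|>0$. Put
$$\varrho_k=\frac{c_j-\mathcal E(x_k)}{d\,\|x_k\|},\qquad\alpha_k=\max\{-1,\min\{1,\varrho_k\}\}.$$
We claim that the total variation of $\alpha_k$ on the run is at most $C$. It suffices to bound its decreases.

Suppose $\alpha_{k+1}<\alpha_k$ and $x_k$ lies in chamber $i$. Write $r=\|x_k\|$, $r'=\|x_{k+1}\|$, $g=g_k$, and
$$D=\mathcal E(x_k)-\mathcal E(x_{k+1}),\qquad S=dr(\varrho_k-\alpha_k)\ge0 .$$
Since $\varrho_{k+1}\le\alpha_{k+1}$,
$$0<dr'(\alpha_k-\alpha_{k+1})\le|\alpha_k|\,d\,\|g\|-S-D.\tag{22}$$
Hence $\|g\|\le2d\le C$ and $S\le d\|g\|$. By (18), $|c_i-\mathcal E(x_k)|\le r\|g\|+Cd$.

Put $r_i=1+|c_j-c_i|/d$. The identity $\alpha_kdr=c_j-\mathcal E(x_k)-S$ now gives $r_i\le Cr$ and $|\alpha_k|d\le\|g\|+Cdr_i/r$. Substituting in (22),
$$\alpha_k-\alpha_{k+1}\le\frac{Cr_i\|g\|}{r^2}+\frac{C(\|g\|^2-D)_+}{dr}.$$

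The first terms have bounded sum by (19), because they occur only when $r\ge\max\{1,r_i/C\}$.

For a step inside a stay, $\|g\|^2-D=\frac12\langle g',H_ig'\rangle$. Along the stay, each eigencomponent of $g'$ is geometric, with a fixed nonnegative ratio different from $1$. So the steps with $\|g'\|\le2d$ contribute at most $Cd^2$ to the numerators of the second terms. The same bound holds for the step leaving the stay. By (21), the second terms also have bounded sum. This proves the claim.

*Step 5: every turning stay increases a ratio.* Consider a turning stay in chamber $j$. At each of its steps,
$$(I-H_j)e_k=\frac{\|x_{k+1}\|}{\|x_k\|}e_k+O(\eta).$$
So $e_k$ is within $O(\eta)$ of an eigenspace of $I-H_j$. The eigenspace is the same throughout the stay, since the steps of $e_k$ are small. Let $z_k$ be the projection of $x_k$ onto it.

If the eigenvalue is $\tau\ne1$, then $\tau\ge0$ and $z_k=\tau^{k-k_0}z+O(1)$ for a fixed $z$. Hence $e_k$ has diameter $O(\eta)$ on the stay, a contradiction. So $\tau=1$ and $z_{k+1}=z_k+d_j$, with $d_j\ne0$.

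The angle $\varphi_k$ between $z_k$ and $d_j$ therefore decreases by at least $\varepsilon_1/2$, in steps of size $O(\eta)$. Choose $k_1<k_2$ in the stay so that it decreases by at least $\varepsilon_1/8$ before, between and after these times.

For $k\in\{k_1,k_2\}$, put $t=\|z_k\|/\|d_j\|\ge c/\eta$. The stay contains the times $k\pm l$, where $l=\lfloor c\varepsilon_1t\rfloor$, and $\|g'\|\le C\|z_k\|$ at both. The eigencomponents of $g'$ are geometric, so $\|g'_k\|\le C\theta^l\|z_k\|$ for a fixed $\theta<1$. By (18),
$$\varrho_k=\cos\varphi_k+O(\eta)+O(t\theta^{2l}).$$
For sufficiently small $\eta$, it follows that $\alpha_{k_2}-\alpha_{k_1}\ge\frac12(1-\cos(\varepsilon_1/8))$.

By Step 4, each chamber has boundedly many turning stays in the run. With Step 3, this bounds the number of blocks and completes the induction. ∎

### A.6 The proof of Theorem 11

Use the cone $K$ of Appendix A.3, with $\phi=\lambda\|\cdot\|_1$ and $s^*=\nabla(\psi-f)(w^*)$. For small $z\in K$ we have $|w_i^*+z_i|=|w_i^*|+z_i\operatorname{sgn}s_i^*$, and the first-order term of $F$ vanishes. Thus
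$$F(w^*+z)-F(w^*)=A_2(z)+A_3(z)+\frac1{24}\sum_i\zeta^{(4)}(|w_i^*|)z_i^4+O(\|z\|^5),$$
where $A_j$ is a homogeneous polynomial of degree $j$.

Local minimality gives $A_2\ge0$ on $K$. The quartic term is negative for $z\ne0$, so $A_3(z)>0$ whenever $z\in K\setminus\{0\}$ and $A_2(z)=0$. By compactness of the unit sphere of $K$,
$$A_3(z)\ge c\|z\|^3-C\|z\|A_2(z)\qquad(z\in K).$$

Let $g\in\partial F(w^*+z)$, with $z$ and $g$ small. The localization in Appendix A.3 shows that $z\in K$ and that $\langle g,z\rangle$ is the derivative of $t\mapsto F(w^*+tz)$ at $t=1$. This derivative is $2A_2(z)+3A_3(z)+O(\|z\|^4)$.

Consequently, both $\langle g,z\rangle$ and $F(w^*+z)-F(w^*)$ lie between positive multiples of $A_2(z)+\|z\|^3$. It follows that
$$\|g\|\ge c\,(A_2(z)+\|z\|^3)^{2/3}.$$
This proves isolation and the KL inequality, which is immediate for subgradients that are not small.

Let $\epsilon_k=F(w^k)-F(w^*)$. By (1), $\epsilon_k-\epsilon_{k+1}\ge c\,\epsilon_{k+1}^{4/3}$ eventually. Treating the cases $\epsilon_k\le2\epsilon_{k+1}$ and $\epsilon_k>2\epsilon_{k+1}$ separately gives $\epsilon_{k+1}^{-1/3}-\epsilon_k^{-1/3}\ge c$, as long as $\epsilon_{k+1}>0$. Hence
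$$\|w^k-w^*\|^3\le C\epsilon_k=O(k^{-3}).$$
Theorem 8 supplies the lower bound when the sequence is not regular. The second example of Section 7 shows sharpness. ∎
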